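\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\mc}{\mathcal}

\title{About the pairs of convex cones which are the range and the kernel of a generalized projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all pairs of closed convex cones $K,L\subseteq\R^n$ for which $L$ is the kernel of the projection onto $K$ generated by some strongly quasiconvex function. We solve the same problem for asymmetric norms on every separable reflexive Banach space. We give necessary and sufficient conditions for the asymmetric norm and its dual to be strictly convex, locally uniformly convex or uniformly convex, in any combination. As a consequence, a closed convex cone in such a space is self-dual for some equivalent smooth and strictly convex norm if and only if it is normal and generating.
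\end{abstract}

\section{Introduction}

Moreau's theorem \cite{Mo} decomposes a Hilbert space along a closed convex cone $K$ and its polar, which is the kernel of the metric projection onto $K$. A.~B.~N\'emeth and S.~Z.~N\'emeth \cite{NN} observed that the projection $P$ onto $K$ generated by a strongly quasiconvex function \cite{FN} still gives mutually polar retractions $P$ and $I-P$. Its kernel need not be convex (see also \cite{KKL}), and they asked for which cones and projections it is a convex cone.

The characterizations in \cite{NN,N2,N3} fix the norm and require that \emph{all} kernels be convex, a strong demand which is tied to inner products. For individual cones there are examples, such as the weighted power cones in \cite{NN}. Retractions with prescribed ranges are constructed in \cite{N1} by a geometric method.

Here we fix the two cones and look for the function. In $\R^n$, a closed convex cone $L$ turns out to be the kernel of a generalized projection onto $K$ exactly when
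\begin{equation}\label{three}
K+L=\R^n,\qquad K\cap L=\{0\},\qquad (L-L)\cap K\cap(-K)=\{0\}.
\end{equation}
For pointed cones with interior points the third condition is automatic, and the function can be taken to be a smooth, strictly convex asymmetric norm. No relation between the faces of the cones is needed: one may be polyhedral and the other round.

Our main result, Theorem \ref{main}, gives the answer in all separable reflexive spaces and for each of the three classical degrees of rotundity. It shows that every normal generating cone in such a space becomes self-dual after a renorming (Corollary \ref{selfdual}). With inner products this fails already for the $p$-cones \cite{IL}. Keller's theorem on compact convex sets also follows from it (Remark \ref{keller}).

In the smooth case the problem is to map $L$ onto $K^\circ$ by a duality mapping, and the closest earlier work comes from optimal transport in $\R^n$. Caffarelli \cite{Ca} obtained gradient homeomorphisms between convex bodies. For open cones, Collins, Firester and Tong \cite[Lemma 2.6]{CFT} characterized the existence of a homogeneous convex function whose \emph{set-valued} subdifferential takes one cone onto the other. Their condition corresponds to the first two equalities in \eqref{three}, and their function is in general neither smooth nor strictly convex. Under further hypotheses they also solve a Monge--Amp\`ere equation between the cones \cite[Theorem 1.7]{CFT}.

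Our tools come from renorming theory. We use the category form \cite{FZZ} of Asplund averaging, applied to a multiplicative version of the $c$-transform of optimal transport. We also adapt Lancien's proof \cite{La} of Enflo's theorem. The lattice renorming theorem \cite{DGL} is a model for Section 4, and the extension of rotund norms from subspaces \cite{Ta} is a model for Section 6.

Section 2 fixes the terminology. Section 3 introduces the conditions on the cones and proves their necessity. Sections 4 and 5 construct functions which vanish on $K$ and are rotund on $L$, and Section 6 turns them into asymmetric norms. Section 7 contains the characterization, its consequences, and examples showing the role of the hypotheses.

\section{Terminology}

Throughout, $X$ is a real reflexive Banach space, and $B$, $B^*$ are the closed unit balls of $X$, $X^*$. A \emph{cone} means a nonempty closed convex cone. The \emph{polar} of a cone $K$ is $K^\circ=\{f\in X^*: f\le0\text{ on }K\}$, and its \emph{dual} is $K^*=-K^\circ$. The separation theorem gives $K^{\circ\circ}=K$ and
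\begin{equation}\label{dist}
\dist(x,K)=\max\{f(x):f\in K^\circ\cap B^*\}.
\end{equation}
The cone $K$ is \emph{pointed} if $K\cap(-K)=\{0\}$, \emph{generating} if $K-K=X$, and \emph{normal} if $\|x\|\le C\|x+y\|$ for some $C$ and all $x,y\in K$. Bounded closed convex sets are weakly compact, so the sum of such a set and a closed convex set is closed.

An \emph{asymmetric norm} is a sublinear function $\si$ on $X$ with $c\|x\|\le\si(x)\le C\|x\|$ for some $c,C>0$. It is a \emph{norm} if $\si(-x)=\si(x)$. Its dual is $\si^*(f)=\max\{f(x):\si(x)\le1\}$, and $\si^{**}=\si$.

For a convex function $u$ put
\[
\Delta u(x,y)=\frac{u(x)+u(y)}2-u\Big(\frac{x+y}2\Big)\ge0 .
\]
We write $\Delta w^2$ for $\Delta(w^2)$. If $w$ is nonnegative and sublinear, then
\begin{equation}\label{gap}
\Delta w^2(x,y)\ge\tfrac14\,(w(x)-w(y))^2 .
\end{equation}

\begin{definition}
Let $w$ be nonnegative and sublinear on a cone $L$. For bounded sequences $(x_n)$, $(y_n)$ in $L$ consider the implication
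\[
\Delta w^2(x_n,y_n)\to0\quad\Longrightarrow\quad\|x_n-y_n\|\to0 .
\]
We call $w$ \emph{$1$-rotund on $L$} if it holds whenever both sequences are constant, \emph{$2$-rotund on $L$} if it holds whenever $(x_n)$ is constant, and \emph{$3$-rotund on $L$} if it always holds.
\end{definition}

For an asymmetric norm and $L=X$ these properties are strict convexity, local uniform convexity and uniform convexity. The first is the same as strong quasiconvexity in the sense of \cite{NN}, that is, $\si(tx+(1-t)y)<\max\{\si(x),\si(y)\}$ for $x\ne y$ and $0<t<1$.

As usual, $\si$ is \emph{smooth} if $\si^*$ is $1$-rotund and \emph{uniformly smooth} if $\si^*$ is $3$-rotund. For smooth and strictly convex $\si$, the \emph{duality mapping} $J=\nabla(\si^2/2)$ sends $x$ to the unique $f$ with $\si^*(f)=\si(x)$ and $f(x)=\si(x)^2$. It is a positively homogeneous, norm-to-weak continuous bijection of $X$ onto $X^*$. Its inverse is the duality mapping of $\si^*$.

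We use the following classical results \cite{DGZ,En,He}.
\begin{itemize}
\item (Kadec) Every separable Banach space has an equivalent locally uniformly convex norm.
\item (Enflo) A Banach space is superreflexive if and only if it has an equivalent uniformly convex norm.
\item An ultrapower of a uniformly convex space $X$ is uniformly convex, and its dual is the corresponding ultrapower of $X^*$.
\end{itemize}

\section{Complementary cones: definition and necessary conditions}

Let $\si$ be a strictly convex asymmetric norm and $K$ a cone. The \emph{$\si$-projection} $P=P^\si_K$ sends $x$ to the unique minimizer of $\si(x-k)$ over $k\in K$. Put $R=I-P$ and $\ker P=\{x:Px=0\}$.

The point $Rx$ minimizes $\si$ on $x-K$, and hence on the subset $Rx-K$. Thus $PR=0$. As in \cite[Theorem 1]{NN}, it follows that $P$ and $R$ are idempotent, with ranges $K$ and $\ker P$. When they are continuous, they are \emph{mutually polar retractions}, that is, continuous idempotent maps which fix $0$ and have sum $I$. The next facts are standard.

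\begin{lemma}\label{basic}
\begin{enumerate}[(i)]
\item A point $x\neq0$ lies in $\ker P$ if and only if $f(x)=\si(x)$ for some $f\in K^\circ$ with $\si^*(f)=1$. For smooth $\si$ this means that $\ker P=J^{-1}(K^\circ)$.
\item If $\si$ is $2$-rotund, then $P$ is continuous. If $\si$ is $3$-rotund, then $P$ is uniformly continuous on bounded sets.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $f$, we have $\si(x-k)\ge f(x-k)\ge\si(x)$ for $k\in K$. Conversely, we obtain $f$ by separating $x-K$ from the open set $\{\si<\si(x)\}$.

(ii) Let $(x_n)$, $(x'_n)$ be bounded with $x_n-x_n'\to0$. The points $y_n=x_n-Px_n$ and $y_n'=x_n-Px_n'$ lie in $x_n-K$, on which $\si\ge\si(y_n)$. Since $x\mapsto\si(Rx)$ is Lipschitz, $\si(y_n')\le\si(y_n)+o(1)$. Hence $\Delta\si^2(y_n,y_n')\to0$, and both assertions follow.
\end{proof}

\begin{definition}
A pair of cones $(K,L)$ is \emph{complementary} if $K+L=X$ and there is $c>0$ with
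\begin{equation}\label{angle}
\dist(l,K)\ge c\|l\|,\qquad l\in L.
\end{equation}
The \emph{dual pair} of $(K,L)$ is the pair $(L^\circ,K^\circ)$ in $X^*$.
\end{definition}

\begin{lemma}\label{dual}
We have $K+L=X$ if and only if $\dist(f,L^\circ)\ge c\|f\|$ for some $c>0$ and all $f\in K^\circ$. Consequently, a pair is complementary if and only if its dual pair is.
\end{lemma}

\begin{proof}
The set $D=K+(L\cap B)$ is closed and convex. By Baire's theorem, $K+L=X$ if and only if $D\supseteq cB$ for some $c>0$. By \eqref{dist}, the support function of $D$ equals $\dist(\cdot,L^\circ)$ on $K^\circ$, and it is $+\infty$ elsewhere. This proves the first assertion. Applying it to both pairs proves the second.
\end{proof}

\begin{definition}\label{conditions}
Consider the following conditions on a pair of cones $(K,L)$.
\begin{enumerate}
\item[$(C_1)$] $(L-L)\cap K\cap(-K)=\{0\}$.
\item[$(C_2)$] Condition $(C_1)$ holds, and for each $l\in L$, every weakly null sequence $(k_n)$ in $K$ with $\dist(l+k_n,L)\to0$ is norm null.
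\item[$(C_3)$] The space is superreflexive, and for each $\eps>0$ there is $\delta>0$ with the following property. For every $l\in L\cap B$ there is $g\in K^\circ\cap B^*$ such that
\[
k\in K,\quad\dist(l+k,L)\le\delta,\quad g(k)\ge-\delta\quad\Longrightarrow\quad\|k\|\le\eps .
\]
\end{enumerate}
\end{definition}

These conditions do not depend on the choice of an equivalent norm. They concern the sets $K\cap(L-l)$ near $0$. For $L=-K$ these sets are the order intervals, and $(C_2)$ is a form of order continuity.

\begin{proposition}\label{nec}
If $\si$ is an $i$-rotund asymmetric norm and $L=\ker P^\si_K$ is a cone, then $(K,L)$ is complementary and satisfies $(C_i)$.
\end{proposition}

\begin{proof}
The identity $x=Px+Rx$ gives $K+L=X$. Each $l\in L$ is the unique minimizer of $\si$ on $l-K$, which gives \eqref{angle}. It also gives $(C_1)$, because $l-l'\in K\cap(-K)$ implies $l-K=l'-K$.

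By Lemma \ref{basic}, for each $l\in L$ we can choose $f_l\in K^\circ$ with $f_l\le\si$ and $f_l(l)=\si(l)$. Let $l_n\in L$ and $k_n\in K$ be bounded sequences with
\begin{equation}\label{seq}
\dist(l_n+k_n,L)\to0,\qquad f_{l_n}(k_n)\to0 .
\end{equation}
Take $y_n\in L$ with $y_n-l_n-k_n\to0$. Then
\begin{gather*}
\si(y_n)\le\si(y_n-k_n)=\si(l_n)+o(1),\\
\si\big((l_n+y_n)/2\big)\ge f_{l_n}\big((l_n+y_n)/2\big)=\si(l_n)+o(1).
\end{gather*}
Hence $\Delta\si^2(l_n,y_n)\to0$. If $i=2$, we take $l_n=l$ and obtain $(C_2)$.

Let $i=3$. Then \eqref{seq} forces $k_n\to0$. The norm $(\si(x)^2+\si(-x)^2)^{1/2}$ is uniformly convex, so $X$ is superreflexive. Suppose that $(C_3)$ fails for some $\eps$. Testing with $\delta=1/n$ and $g=f_l/C$, where $\si\le C\|\cdot\|$, we obtain $l_n\in L\cap B$ and $k_n\in K$ which satisfy \eqref{seq} and $\|k_n\|>\eps$. By convexity, \eqref{seq} persists when $k_n$ is replaced by $\eps k_n/\|k_n\|$. This is a contradiction.
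\end{proof}

\section{Strictly and locally uniformly rotund gauges}

In Sections 4--6 we fix a complementary pair $(K,L)$.

\begin{definition}
A \emph{$K$-gauge} is a continuous nonnegative sublinear function on $X$ which vanishes on $K$. A function $p$ on $L$ is \emph{admissible} if it is the restriction of a $K$-gauge and $p\ge c\|\cdot\|$ on $L$ for some $c>0$.
\end{definition}

By \eqref{angle}, the restriction of $\dist(\cdot,K)$ is admissible. If $w_m\le\|\cdot\|$ are $K$-gauges and one of them is $\dist(\cdot,K)$, then
\begin{equation}\label{sum}
w=\Big(\sum_{m\ge1}2^{-m}w_m^2\Big)^{1/2}
\end{equation}
is a $K$-gauge with admissible restriction, and $\Delta w^2\ge2^{-m}\Delta w_m^2$ for each $m$.

\begin{proposition}\label{lur}
Let $X$ be separable and $i\in\{1,2\}$. If $(C_i)$ holds, then some admissible function is $i$-rotund on $L$.
\end{proposition}

\begin{proof}
For $a\in L$ and a positive integer $m$ define the $K$-gauge
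\[
v_{a,m}(x)=\inf_{t\ge0}\big(t+m\dist(x-ta,K)\big).
\]
Only the values $t\le m\|x\|$ matter, so $|v_{a,m}(x)-v_{a',m}(x)|\le m^2\|x\|\,\|a-a'\|$. Form $w$ as in \eqref{sum} from the following $K$-gauges:
\begin{itemize}
\item the function $\dist(\cdot,K)$;
\item the positive parts $f^+$, with $f$ in a countable dense subset of $K^\circ\cap B^*$;
\item the functions $v_{a,m}/m$, with $a$ in a countable dense subset of $L$.
\end{itemize}

Let $x\in L$, and let $(y_n)$ be a bounded sequence in $L$ with $\Delta w^2(x,y_n)\to0$. If $x=0$, then \eqref{gap} gives $w(y_n)\to0$, so $y_n\to0$. Assume that $x\ne0$. By \eqref{gap} and density,
\begin{equation}\label{conv}
f^+(y_n)\to f^+(x),\qquad v_{a,m}(y_n)\to v_{a,m}(x)
\end{equation}
for all $f\in K^\circ$, all $a\in L$ and all $m$.

Since $x\notin K$, there is $f_0\in K^\circ$ with $f_0(x)=1$. Then $f_0(y_n)\to1$. For $f\in K^\circ$ and large $s$, the functional $f+sf_0$ is positive at $x$, so \eqref{conv} yields $f(y_n)\to f(x)$. Every weak cluster point $y$ of $(y_n)$ therefore satisfies $y\in L$ and $y-x\in K\cap(-K)$. By $(C_1)$, $y_n\to x$ weakly. This settles the case $i=1$.

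Let $i=2$. For each $m$ we have $v_{x,m}(y_n)\to v_{x,m}(x)\le1$. A diagonal choice of $m$ gives $t_n\ge0$ and $k_n\in K$ with
\[
\limsup t_n\le1,\qquad\|y_n-t_nx-k_n\|\to0 .
\]
As $f_0(y_n)\le t_n+o(1)$, we get $t_n\to1$, and so $\|y_n-x-k_n\|\to0$. Thus $(k_n)$ is weakly null and $\dist(x+k_n,L)\to0$. By $(C_2)$, $k_n\to0$ in norm, and hence $y_n\to x$.
\end{proof}

\section{Uniformly rotund gauges}

In this section we assume $(C_3)$, and we choose the norm of $X$ to be uniformly convex. The first lemma uses only these two assumptions, and not complementarity.

\begin{lemma}\label{face}
Let $C\subseteq L\cap B$ be nonempty, closed and convex, and let $\eps>0$. There is $h\in K^\circ$ whose set of maximizers on $C$ has diameter less than $\eps$.
\end{lemma}

\begin{proof}
Let $\delta\le\eps/5$ correspond to $\eps/5$ in $(C_3)$. By weak compactness there is a least $\rho\in[0,1]$ with $C\subseteq(C\cap\rho B)+K$. By uniform convexity there is $\rho'<\rho$ such that every convex subset of $\rho B$ which misses $B'=\{x:\|x\|\le\rho'\}$ has diameter at most $\delta$. (If $\rho=0$, then $B'$ is empty.)

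The closed convex set $D=(C\cap B')+K$ does not contain $C$. So there are $f\in K^\circ$ and $\alpha\in\R$ such that $f\le\alpha$ on $D$ and the set $S=\{x\in C:f(x)>\alpha\}$ is nonempty. If $D$ is empty, take $f=0$ and $\alpha=-1$.

The convex set $S_0=S\cap\rho B$ misses $B'$, so its diameter is at most $\delta$. Each $x\in S$ can be written as $x=x'+k$ with $x'\in C\cap\rho B$ and $k\in K$. Here $f(x')\ge f(x)$, so $x'\in S_0$. In particular, $f$ attains its maximum over $C$ at some $l\in S_0$.

Let $g$ correspond to $l$ in $(C_3)$, and put $h=f+\lambda g$ with $0<2\lambda<f(l)-\alpha$. Let $x$ maximize $h$ on $C$. From $h(x)\ge h(l)$ and $f(x)\le f(l)$ we obtain
\[
g(x)\ge g(l),\qquad f(x)\ge f(l)-2\lambda>\alpha .
\]
Hence $x=x'+k$ with $k\in K$ and $\|x'-l\|\le\delta$. Then $\dist(l+k,L)\le\delta$ and $g(k)\ge g(l)-g(x')\ge-\delta$. So $\|k\|\le\eps/5$ and $\|x-l\|\le2\eps/5$.
\end{proof}

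For $\eps,\eta>0$ put $T_0=(L\cap B)+\eta B$ and $D_0=T_0+K$, and define
\begin{align*}
D_{m+1}&=\overline{\co}\,\Big\{\frac{x+y}2:\ x,y\in T_m,\ \|x-y\|\ge\eps\Big\}+K,\\
T_{m+1}&=T_0\cap D_{m+1}.
\end{align*}
These sets are closed and convex, possibly empty. They decrease with $m$, since $D_{m+1}\subseteq T_m+K\subseteq D_m$.

\begin{lemma}\label{finite}
For each $\eps>0$ there are $\eta>0$ and $N$ with $T_N=\emptyset$.
\end{lemma}

\begin{proof}
Suppose not, and let $T_m^n\neq\emptyset$ be the sets obtained with $\eta=1/n$. Let $\tilde X$ be the ultrapower of $X$ along a free ultrafilter $\mc U$ on the positive integers. For nonempty convex sets $E_n\subseteq X$, let $[E_n]$ consist of the classes of the bounded sequences $(x_n)$ with $\lim_{\mc U}\dist(x_n,E_n)=0$. It is closed and convex.

The cones $\tilde K=[K]$ and $\tilde L=[L]$ satisfy $(C_3)$ with $\delta/2$ in place of $\delta$. Indeed, represent a point of $\tilde L$ of norm at most $1$ by points $l_n\in L\cap B$, and use the class of the corresponding functionals $g_n$.

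The set $C=\bigcap_m[T^n_m]$ is closed and convex, and it lies in $\tilde L$ and in the unit ball. It is nonempty, since it contains the class of any sequence with $x_n\in T_n^n$. Apply Lemma \ref{face} in $\tilde X$ to get $h\in\tilde K^\circ$, represented by a bounded sequence $(h_n)$ in $X^*$. By \eqref{dist},
\[
\lim_{\mc U}\dist(h_n,K^\circ)=\lim_{\mc U}\max_{K\cap B}h_n=0,
\]
so we may assume that $h_n\in K^\circ$.

Put $\mu=\max_Ch$. For $m\ge1$ let $U_m$ be the set of those $n\ge m$ for which there are
\[
x,y\in T^n_m\quad\text{with}\quad\|x-y\|\ge\eps,\qquad h_n\big((x+y)/2\big)>\mu-1/m .
\]
Since $C\subseteq[T^n_{m+1}]$, the supremum of $h_n$ on $T^n_{m+1}$ exceeds $\mu-1/m$ for $\mc U$-almost all $n$. As $h_n\le0$ on $K$, the definition of $T_{m+1}^n$ shows that $U_m\in\mc U$.

The sets $U_m$ decrease and have empty intersection. For $n\in U_m\setminus U_{m+1}$ choose a pair $x_n,y_n$ which shows that $n\in U_m$, and put $x_n=y_n=0$ for $n\notin U_1$. The classes $\tilde x,\tilde y$ belong to $C$, and they satisfy $\|\tilde x-\tilde y\|\ge\eps$ and $h((\tilde x+\tilde y)/2)\ge\mu$. So both maximize $h$ on $C$, contrary to the choice of $h$.
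\end{proof}

\begin{proposition}\label{uc}
If $(C_3)$ holds, then some admissible function is $3$-rotund on $L$.
\end{proposition}

\begin{proof}
Fix $\eps>0$. Take $\eta$ from Lemma \ref{finite}, and let $N$ be the first index with $T_N=\emptyset$. Following the idea of \cite{La}, put
\[
d_m=\dist(\cdot,D_m),\qquad u=d_0+\dots+d_{N-1},\qquad\gamma=\tfrac12\min\{\eta,\eps\}.
\]
The function $u$ is convex and $N$-Lipschitz, and $u(x+k)\le u(x)$ for $k\in K$. Call a pair $x,y\in L\cap B$ \emph{separated} if $\|x-y\|\ge2\eps$. We claim that $\Delta u(x,y)\ge\gamma$ for separated pairs.

Suppose that $\Delta u(x,y)<\gamma$, and put $a_m=(d_m(x)+d_m(y))/2$. Assume that
\begin{equation}\label{ind}
m<N,\qquad a_m\le\sum_{j\le m}\Delta d_j(x,y),
\end{equation}
which is true for $m=0$. Then $a_m<\gamma$. The points $x',y'\in D_m$ nearest to $x,y$ are within distance $\eta$ of them, so they lie in $T_m$. Moreover, $\|x'-y'\|\ge2\eps-2a_m\ge\eps$. Hence $(x'+y')/2\in T_{m+1}$. It follows that $m+1<N$ and $d_{m+1}((x+y)/2)\le a_m$, that is, $a_{m+1}\le a_m+\Delta d_{m+1}(x,y)$. Thus \eqref{ind} holds for every $m$, which is impossible. The claim is proved.

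Next we make $u$ homogeneous. With $c$ from \eqref{angle}, put
\[
\bar u=u-u(0)+(N/c)\dist(\cdot,K),\qquad v=(\bar u-\gamma/2)^+ .
\]
Then $\bar u\ge0$ on $L$ and $\bar u\le0$ on $K$. The function $v$ is convex and Lipschitz, and it vanishes on $K$ and near $0$. On $L$ we have $\bar u-\gamma/2\le v\le\bar u$, so $\Delta v\ge\gamma/2$ on separated pairs. The function
\[
W(x)=\int_0^\infty v(sx)\,s^{-3}\,ds
\]
is nonnegative, convex, $2$-homogeneous, bounded on $B$ and zero on $K$. Hence $W^{1/2}$ is a $K$-gauge. For separated pairs, the functions $s\mapsto\Delta v(sx,sy)$ are nonnegative, have a common Lipschitz constant, and are at least $\gamma/2$ at $s=1$. So $\Delta W$ has a positive lower bound on separated pairs.

Finally, carry out this construction for $\eps=1,\frac12,\frac13,\dots$. Normalize the resulting gauges and combine them with $\dist(\cdot,K)$ by \eqref{sum}.
\end{proof}

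\section{Asymmetric norms generated by admissible functions}

\subsection{Conjugate admissible functions}

For positively homogeneous functions on a cone which are comparable with the norm, we use the complete metric
\[
d(p,p')=\inf\{t\ge0:\ e^{-t}p\le p'\le e^tp\}.
\]
For such functions $p$ on $L$ and $r$ on $K^\circ$ define
\begin{align*}
p^\#(f)&=\sup\{f(l):l\in L,\ p(l)\le1\},&&f\in K^\circ,\\
r^\#(l)&=\sup\{f(l):f\in K^\circ,\ r(f)\le1\},&&l\in L .
\end{align*}
Let $\mc A$ be the set of admissible functions on $L$. Let $\mc A'$ be the corresponding set for the dual pair, whose members are restrictions of $L^\circ$-gauges to $K^\circ$.

\begin{lemma}\label{conj}
The spaces $\mc A$ and $\mc A'$ are complete, and the two operations $\#$ are mutually inverse isometries between them.
\end{lemma}

\begin{proof}
The formula for $p^\#$ defines an $L^\circ$-gauge on all of $X^*$. By \eqref{dist}, this gauge dominates a positive multiple of $\dist(\cdot,L^\circ)$. So $p^\#\in\mc A'$ by Lemma \ref{dual}, whether or not $p$ is admissible. Likewise $r^\#\in\mc A$. Both operations reverse order and are homogeneous of degree $-1$, so they do not increase $d$.

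The inequality $f(l)\le p(l)p^\#(f)$ gives $p^{\#\#}\le p$. Let $p$ be the restriction of a $K$-gauge $w$, and let $l\in L$. Choose $f\in X^*$ with $f\le w$ and $f(l)=p(l)$. Then $f\in K^\circ$ and $p^\#(f)\le1$, so $p^{\#\#}(l)\ge p(l)$.

Thus $\mc A$ is the fixed point set of the continuous map $p\mapsto p^{\#\#}$, and so it is closed. The same holds for $\mc A'$, and the lemma follows.
\end{proof}

The next lemma is the argument of Fabian, Zaj\'{\i}\v{c}ek and Zizler \cite{FZZ}.

\begin{lemma}\label{baire}
Let $\mc P$ be a set of sublinear functions on a cone $E$, each comparable with the norm. Suppose that $\mc P$ is stable under the means $((1-t)p^2+tw^2)^{1/2}$, $0<t<1$. If some $w\in\mc P$ is $i$-rotund on $E$, then the $i$-rotund members of $\mc P$ contain a countable intersection of dense open subsets of $\mc P$.
\end{lemma}

\begin{proof}
Let $G_m$ be the set of $p\in\mc P$ with
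\[
\inf\{\Delta p^2(x,y):x,y\in E\cap B,\ \Delta w^2(x,y)\ge1/m\}>0 .
\]
It is open. It is dense, since it contains $((1-t)p^2+tw^2)^{1/2}$ for all $p\in\mc P$ and $0<t<1$. If $p\in\bigcap_mG_m$, then along bounded sequences $\Delta p^2\to0$ implies $\Delta w^2\to0$. So $p$ is $i$-rotund.
\end{proof}

\subsection{Extension to the whole space}

Fix $p\in\mc A$ and put $r=p^\#$. Let $\mc S$ be the set of all asymmetric norms $\si$ with
\begin{equation}\label{S}
\si\le p\ \text{ on }L,\qquad\si^*\le r\ \text{ on }K^\circ .
\end{equation}
Let $\mc S'$ be defined in the same way from the dual pair and $r$. By Lemma \ref{conj} and the symmetry of \eqref{S}, the map $\si\mapsto\si^*$ is an isometry of $\mc S$ onto $\mc S'$.

The $K$-gauge $q(x)=\sup\{f(x):f\in K^\circ,\ r(f)\le1\}$ equals $p$ on $L$. The second inequality in \eqref{S} says that $\si\ge q$. Hence
\begin{equation}\label{S2}
\mc S=\{\si:\ \si\ge q\text{ on }X,\ \si=q\text{ on }L\}.
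\end{equation}
In particular, $\mc S$ is complete and stable under the means in Lemma \ref{baire}. The same is true of $\mc S'$.

\begin{lemma}\label{kernel}
If $\si\in\mc S$ is strictly convex, then $\ker P_K^\si=L$.
\end{lemma}

\begin{proof}
For $l\in L$ and $k\in K$ we have $\si(l-k)\ge q(l-k)\ge q(l)=\si(l)$. So $L\subseteq\ker P^\si_K$.

Conversely, let $x\in\ker P^\si_K$ with $\si(x)=1$, and take $f$ from Lemma \ref{basic}(i). Then $p^\#(f)\ge\si^*(f)=1$. By weak compactness there is $l\in L$ with $\si(l)=p(l)\le1$ and $f(l)\ge1$. Thus $\si((x+l)/2)\ge1$, and strict convexity gives $x=l$.
\end{proof}

\begin{proposition}\label{ext}
Suppose that $p$ is $i$-rotund on $L$ and that $X$ has an equivalent $i$-rotund norm. Then $\mc S$ has an $i$-rotund member. If $-L\subseteq K$, it has a symmetric $i$-rotund member.
\end{proposition}

\begin{proof}
Let $|\cdot|$ be an $i$-rotund norm, scaled so that $q\le|\cdot|$. Define
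\[
\si_t(x)=\min_{l\in L}\big(p(l)+t|x-l|\big)\quad(1\le t\le2),\qquad
\si(x)^2=\int_1^2\si_t(x)^2\,dt .
\]
The minimum exists by reflexivity. The $\si_t$ are asymmetric norms with uniform constants. We have $\si_t\le p$ on $L$, and $\si_t\ge q$ because $q(x)\le q(l)+q(x-l)$. So $\si\in\mc S$. For each $x$, the function $t\mapsto\si_t(x)$ is concave. It is $|x|$-Lipschitz, since every minimizer satisfies $t|x-l|\le\si_t(x)\le t|x|$.

Let $(x_n)$, $(y_n)$ be sequences of the kind allowed in the definition of $i$-rotundity, with $\Delta\si^2(x_n,y_n)\to0$. It suffices to prove that $x_n-y_n\to0$ along a subsequence. By the Arzel\`a--Ascoli theorem we may assume that $\si_t(x_n)$, $\si_t(y_n)$ and $\si_t((x_n+y_n)/2)$ converge uniformly in $t$ to functions $g_1,g_2,g_3$. Then
\[
0\le g_3\le\frac{g_1+g_2}2,\qquad\int_1^2\Big(\frac{g_1^2+g_2^2}2-g_3^2\Big)dt=0 .
\]
So the three limits are one concave function $g$. Fix $t\in(1,2)$ at which $g$ is differentiable, and put $b=g'(t)$, $a=g(t)-tb$.

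Write $x_n=l_n+z_n$ and $y_n=l_n'+z_n'$, where $l_n,l_n'\in L$ are minimizers for this $t$. For a constant sequence choose a constant decomposition. For all $s\in[1,2]$,
\[
\si_s(x_n)\le\si_t(x_n)+(s-t)|z_n| .
\]
Hence every cluster point of $|z_n|$ is a supergradient of $g$ at $t$. It follows that $|z_n|\to b$ and $p(l_n)\to a$. Likewise $|z'_n|\to b$ and $p(l_n')\to a$. Now
\[
p\Big(\frac{l_n+l_n'}2\Big)+t\Big|\frac{z_n+z_n'}2\Big|\ge\si_t\Big(\frac{x_n+y_n}2\Big)\to a+tb .
\]
By convexity, the two terms on the left have upper limits at most $a$ and $tb$. So they converge to these values. Thus $\Delta p^2(l_n,l_n')\to0$ and $\Delta|\cdot|^2(z_n,z_n')\to0$. By $i$-rotundity, $l_n-l_n'\to0$ and $z_n-z_n'\to0$. So $\si$ is $i$-rotund.

Suppose that $-L\subseteq K$. For $0<\theta<1$, the function $\tau=((1-\theta)q^2+\theta\si^2)^{1/2}$ is an $i$-rotund member of $\mc S$. Since $q$ vanishes on $-L$, a small $\theta$ gives $\tau(-l)\le p(l)$ for all $l\in L$. By \eqref{S2}, the norm $\nu(x)=\max\{\tau(x),\tau(-x)\}$ then belongs to $\mc S$. It is $i$-rotund because
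\[
\Delta\nu^2(x,y)\ge\min\{\Delta\tau^2(x,y),\ \Delta\tau^2(-x,-y)\}.\qedhere
\]
\end{proof}

\section{The characterization of convex kernels}

\begin{theorem}\label{main}
Let $K$ and $L$ be closed convex cones in a separable reflexive Banach space $X$, and let $i,j\in\{1,2,3\}$.
\begin{enumerate}[(a)]
\item There is an $i$-rotund asymmetric norm $\si$ with $\ker P_K^\si=L$ if and only if $(K,L)$ is complementary and satisfies $(C_i)$.
\item There is such a $\si$ with $j$-rotund dual if and only if, in addition, $(L^\circ,K^\circ)$ satisfies $(C_j)$. In this case $J(L)=K^\circ$.
\item If $-L\subseteq K$, then $\si$ in (a) and (b) can be chosen to be a norm.
\end{enumerate}
Separability is not needed in (a) for $i=3$, in (b) for $i=j=3$, or in the corresponding cases of (c).
\end{theorem}

\begin{proof}
The necessity in (a) is Proposition \ref{nec}. In (b), Lemma \ref{basic} gives $J(L)=K^\circ$. The same lemma, applied to $\si^*$, gives $\ker P^{\si^*}_{L^\circ}=J(L)=K^\circ$. So Proposition \ref{nec} applies to the dual pair.

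For the sufficiency in (a), Proposition \ref{lur} or \ref{uc} provides an $i$-rotund $p\in\mc A$. The space has an $i$-rotund norm by the theorem of Kadec or of Enflo. Now apply Proposition \ref{ext} and Lemma \ref{kernel}.

In (b), the dual pair is complementary by Lemma \ref{dual}, so $\mc A'$ likewise has a $j$-rotund member. Apply Lemma \ref{baire} to $\mc A$ and to $\mc A'$. These spaces are complete and isometric by Lemma \ref{conj}. Hence Baire's theorem gives $p\in\mc A$ such that $p$ is $i$-rotund on $L$ and $p^\#$ is $j$-rotund on $K^\circ$.

Fix this $p$. By Proposition \ref{ext}, applied to both pairs, $\mc S$ has an $i$-rotund member and $\mc S'$ has a $j$-rotund member. A second application of Lemma \ref{baire} and Baire's theorem gives an $i$-rotund $\si\in\mc S$ with $\si^*$ $j$-rotund. By Lemma \ref{kernel}, $\ker P^\si_K=L$.

If $-L\subseteq K$, then also $-K^\circ\subseteq L^\circ$. So the last assertion of Proposition \ref{ext} applies to both pairs. The symmetric members of $\mc S$ and $\mc S'$ form closed subsets which are stable under means and correspond to each other under duality. Repeating the last step in these subsets proves (c).
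\end{proof}

\begin{remark}
In case (b), the first order condition for the minimizer shows that $k=Px$ if and only if $k\in K$, $J(x-k)\in K^\circ$ and $J(x-k)$ vanishes at $k$ (compare \cite[Theorem 5]{FN}). Hence every $x\in X$ has a unique decomposition of Moreau type
\[
x=k+l,\qquad k\in K,\quad l\in L,\quad(Jl)(k)=0 .
\]
\end{remark}

\subsection{Consequences}

Let $\varphi\ge0$ be a continuous strongly quasiconvex function on $\R^n$ with $\varphi(0)=0$. As in \cite{NN}, the generalized projection $P^\varphi_K$ sends $x$ to the unique minimizer of $\varphi(x-k)$ over $k\in K$.

\begin{corollary}\label{rn}
For closed convex cones $K,L\subseteq\R^n$ the following are equivalent:
\begin{enumerate}[(i)]
\item $L$ is the kernel of a generalized projection $P^\varphi_K$;
\item $L=\ker P^\si_K$ for a strictly convex asymmetric norm $\si$;
\item the three equalities \eqref{three} hold.
\end{enumerate}
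In this case $\si$ can also be chosen smooth if and only if
\[
(L-L)+(K\cap(-K))=\R^n .
\]
In particular, if $K$ is pointed and $K,L$ are the ranges of some mutually polar retractions, then they are the ranges of $P^\si_K$ and $I-P^\si_K$ for some $\si$.
\end{corollary}

\begin{proof}
Assume (i). Then $K+L=\R^n$ by \cite[Theorem 1]{NN}, and $K\cap L=\{0\}$ because the projection fixes $K$. The proof of $(C_1)$ in Proposition \ref{nec} applies to $\varphi$. This gives (iii).

By compactness, $K\cap L=\{0\}$ implies \eqref{angle}. So (iii) implies (ii) by Theorem \ref{main}, and (ii) clearly implies (i). Taking annihilators turns $(C_1)$ for the dual pair into the displayed equality. Finally, the ranges of mutually polar retractions satisfy the first two equalities in \eqref{three} by \cite[Lemma 1]{NN}.
\end{proof}

\begin{corollary}\label{selfdual}
Let $K$ be a closed convex cone in a separable reflexive space. There is an equivalent smooth and strictly convex norm with $J(K)=K^*$ if and only if $K$ is normal and generating.

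If $K$ has an interior point and a bounded base in a superreflexive space, separable or not, then there is such a norm which is uniformly convex and uniformly smooth.
\end{corollary}

\begin{proof}
For a norm, $J(K)=K^*$ means that $\ker P_K=-K$. The pair $(K,-K)$ is complementary exactly when $K$ is normal and generating. Then $K$ and $K^*$ are pointed, so both pairs satisfy $(C_1)$. Apply Theorem \ref{main} with $i=j=1$.

A bounded base gives $g\in K^\circ\cap B^*$ and $c>0$ with $g(k)\le-c\|k\|$ on $K$. This implies normality and $(C_3)$. An interior point $e$ of $K$ makes $K$ generating and satisfies $f(-e)\le-c'\|f\|$ on $K^*$ for some $c'>0$. This implies $(C_3)$ for the dual pair. Apply the theorem with $i=j=3$.
\end{proof}

\begin{remark}\label{keller}
Theorem \ref{main} gives a short proof of Keller's theorem \cite{Ke} that any two infinite-dimensional compact convex sets $A_1,A_2\subseteq\ell_2$ are homeomorphic.

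We may assume that each set contains $0$ and has dense linear span. In $X=X^*=\R\oplus\ell_2$, let $L$ and $M$ be the cones generated by $\{1\}\times A_1$ and $\{1\}\times A_2$, and let $K=M^\circ$. Both $L$ and $M$ contain $(1,0)$, and on both the first coordinate is comparable with the norm. So $(K,L)$ is complementary by \eqref{dist} and Lemma \ref{dual}. The cones $K$ and $L^\circ$ are pointed, so some duality mapping $J$ takes $L$ bijectively onto $M$.

Closed bounded subsets of $M$ are compact, so $J$ is norm continuous on $L$. The induced map of rays is a continuous bijection of $A_1$ onto $A_2$, and hence a homeomorphism.
\end{remark}

\subsection{Examples}

\begin{example}
The three conditions differ even in Hilbert spaces, and separability cannot be dropped for $i=1$. For a set $\Gamma$ let
\[
K_\Gamma=\{(t,x)\in\R\oplus\ell_2(\Gamma):\ \|x^-\|\le t\},\qquad L=-K_\Gamma .
\]
The point $(1,0)$ is interior to $K_\Gamma$. If $(s,y),(s',y')\in K_\Gamma$ have sum $(t,x)$, then $\|y^-\|\le s\le t$ and $\|y^+\|\le\|x\|+t$. So $K_\Gamma$ is normal and generating, with constants independent of $\Gamma$. For $l=(-1,0)\in L$ and $k_\gamma=(0,e_\gamma)\in K_\Gamma$ we have $l+k_\gamma\in L$.
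\begin{enumerate}[(i)]
\item If $\Gamma$ is countably infinite, then $(C_1)$ holds and $(C_2)$ fails.
\item Let $K$ be the $\ell_2$-sum of the cones $K_{\{1,\dots,n\}}$, and let $L=-K$. Then $(C_3)$ fails, because in the $n$-th block every $g\in B^*$ satisfies $|g(k_\gamma)|\le n^{-1/2}$ for some $\gamma$. But $(C_2)$ holds. Indeed, if $Q_m$ deletes the first $m$ blocks, then normality gives $\limsup_n\|Q_mk_n\|\le C\|Q_ml\|$ for all $l$ and $(k_n)$ as in $(C_2)$, and $I-Q_m$ has finite rank.
\item If $\Gamma$ is uncountable, then $(C_1)$ holds, but $L$ is not the kernel for any strictly convex $\si$. Otherwise the functional $f_l$ in the proof of Proposition \ref{nec} would vanish at some $k_\gamma$, and that proof would give $\Delta\si^2(l,l+k_\gamma)=0$.
\end{enumerate}
\end{example}

\begin{example}
Asymmetry is in general unavoidable. Let $K=-\R^2_+$, and let $L$ be generated by $a=(1,2)$ and $b=(-2,1)$. These cones satisfy \eqref{three}. Let $\ker P^\si_K=L$. Since $a\in2b-K$, we have $\si(a)\ge2\si(b)$. Since $R(-b)\in L\cap(-b-K)\subseteq2a-K$, we have
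\[
\si(-b)\ge\si(R(-b))\ge2\si(a)\ge4\si(b).
\]
So $\si$ is not symmetric. We do not determine which pairs with $-L\not\subseteq K$ can be obtained from a symmetric norm.
\end{example}

\end{document}
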